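# How Much Can the Choice of Generators Help in Learning Group-Structured Environments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartók, Szepesvári and Zilles showed that the finite dihedral groups can be learned efficiently by exploration from one pair of generators but not from another. We ask whether every finite group has a good list of generators, and how long the list must be. The list may be tailored to both the group and the learner, and only actions are counted, not computation. For groups of order $n$, efficient learning is impossible in general with $(1/8-\varepsilon)\log_2^2 n$ generators, however they are chosen. It is possible with $O(\log^3 n/\log\log n)$ generators. For a budget of $n^{\alpha+o(1)}$ steps with $1/4\le\alpha<1/2$, we determine the worst-case threshold including its leading constant: it is $2\xi(1-\xi)^3\log_2^2 n$ generators, where $\xi=(1+\sqrt{1+16\alpha})/4$. We also exhibit a class of 2-generated groups that no choice of $o(\log n)$ generators makes efficiently learnable.

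## 1 Introduction

When an environment is hard to learn, is the environment at fault, or only the actions through which the agent sees it? Bartók, Szepesvári and Zilles [5] gave a model in which this question is precise. The states are the elements of an unknown group, and the actions are generators. An agent walks through the states, recognizes those it has visited before, and must find out which action sequences lead back to their starting point. It is *efficient* if its number of steps is polynomial in the logarithm of the group order and in the orders of the generators.

The class of all finite groups is not efficiently learnable when all presentations are admitted [5, Theorem 2]. The proof uses dihedral groups generated by two reflections. The same groups become efficiently learnable when one reflection is exchanged for a rotation. Suitable generators also work for finite Abelian groups and for certain semi-direct products [5, Theorems 5 and 7]. These results leave open the possibility that every finite group is easy once a few generators are chosen well.

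We rule this out, and we measure how much a good choice can achieve.

### 1.1 The approach of choosing the generators

We let a teacher, who knows the group and the learner, select an ordered list of generators. The only limit is the length of the list. With logarithms to base 2, the results for the class of all finite groups are as follows.

| Steps allowed | Not enough generators | Enough generators |
|---|---|---|
| efficient in the sense of [5] | $(1/8-\varepsilon)\log^2 n$ | $\varepsilon\log^3 n/\log\log n$ |
| $n^{\beta/2+o(1)}$, $0<\beta<1/2$ | $(\kappa(\beta)-\varepsilon)\log^2 n$ | $O(\beta^{-1}\log^2 n)$ |
| $n^{\beta/2+o(1)}$, $1/2\le\beta<1$ | $(\kappa(\beta)-\varepsilon)\log^2 n$ | $(\kappa(\beta)+\varepsilon)\log^2 n$ |

Here $\varepsilon>0$ is arbitrary, the group order $n$ is large, and

$$\kappa(\beta)=2\xi(1-\xi)^3,\qquad \xi=\frac{1+\sqrt{1+8\beta}}{4}.\tag{1}$$

Since $\kappa(\beta)>0$ for $\beta<1$, some groups require $n^{1/2-o(1)}$ steps from any list of $o(\log^2 n)$ generators. This includes every irredundant list. If the agent only observes whether it is at its starting state, the same table holds with $n^{\beta+o(1)}$ in place of $n^{\beta/2+o(1)}$. For 2-generated groups and fixed $0<\beta<1/2$, the threshold has order $\log n$.

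The lower bounds limit how much a generator can reveal. In the hard groups, it can reveal its coset modulo a central subgroup, plus about twice the logarithm of the number of steps. The main work is to show that the resulting bound is attained for all finite groups when $\beta\ge 1/2$.

The teacher in our upper bounds uses generators to encode information. The model of [5] permits this, although models of teaching often exclude it as collusion [7]. Permitting it strengthens the lower bounds, and the upper bounds show how far those can go. The first row of the table leaves a gap that we do not close.

### 1.2 Related work

The closest work is [5]. Its only negative result that holds for every set of presentations concerns infinite groups with unsolvable word problem. We know of no earlier lower bound for finite groups in this model that holds for all short generating lists.

Square-root lower bounds for finding hidden relations are well known for black-box and generic groups [3, 15] and for Simon's problem [16]. Nayak [12] gives deterministic hidden subgroup algorithms of about that cost. These lower bounds hide a secret in the relations among given elements of an Abelian group. They do not survive a free choice of generators, because Abelian groups are efficiently learnable from a basis.

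Zumbrägel, Maze and Rosenthal [18] and Balister, Illingworth, Scott and Tamitegama [4] recover the entire labelled multiplication table from product queries. This different task takes $(1+o(1))n$ queries. Babai et al. [2] give presentations of length $O(\log^3 n)$ for groups without certain composition factors, but a learner must also discover the relations. Helpful labels on the states of an automaton are studied in [1].

Our lower bounds combine Higman's count of $p$-groups [9] with an encoding argument of the kind used for generic discrete logarithms with advice [6]. The upper bounds use Shanks's baby-step giant-step search [14], the cube doubling of Babai and Szemerédi [3], Sims's method of sifting through a subgroup chain, and enumeration theorems for finite groups [10, 11, 13].

## 2 Preliminaries

The target group is $G$, its order is $n$, and $\ell=\lceil\log n\rceil$. The neutral element is $1$, the order of $g$ is $\sigma(g)$, and $C_G(g)$ is its centralizer. Groups in a class are counted up to isomorphism.

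For the free group $F$ of rank $r$, put $\lambda_1=F$ and $\lambda_{i+1}=\lambda_i^2[\lambda_i,F]$. Then $F/\lambda_{s+1}$ is a finite group of exponent dividing $2^s$ and nilpotency class at most $s$. Its subgroup $\lambda_s/\lambda_{s+1}$ is central and elementary Abelian.

**Fact 1** (see [8, Corollary 3.4]). *With $\mu$ the Möbius function,*

$$\dim_{\mathbb F_2}\lambda_s/\lambda_{s+1}=\sum_{i=1}^{s}\frac1i\sum_{e\mid i}\mu(i/e)\,r^e .$$

The next results rest on the classification of finite simple groups. We use them only for upper bounds.

**Fact 2.** *Among the groups of order at most $2^\ell$ there are*

1. *$2^{O(\ell^3)}$ in total [11];*
2. *$2^{O(\ell^2)}$ with any prescribed isomorphism types of Sylow subgroups [13];*
3. *$2^{O(\ell^2)}$ that can be generated by two elements [10].*

We also need two standard properties of a finite $p$-group $P$. First, a maximal Abelian normal subgroup of $P$ is its own centralizer. Second, every chain of subgroups can be refined to a chain $P=P_0>\dots>P_r=1$ in which each member is normal of index $p$ in the preceding one. Choose $g_i\in P_{i-1}\setminus P_i$. Every element then has a unique *normal form* $g_1^{e_1}\cdots g_r^{e_r}$ with $0\le e_i<p$. The normal forms of

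$$g_i^p\quad\text{and}\quad g_i^{-1}g_{i'}g_i\qquad(i<i')\tag{2}$$

give a presentation of $P$ (see [17, Chapter 9]).

Finally, for $0\le\beta<1$ the function in (1) satisfies

$$\kappa(\beta)=\max_{0<\delta\le1-\beta}\ \frac{\delta^2(1-\beta-\delta)}{2(\delta+\beta)}.\tag{3}$$

Indeed, put $\xi=\delta+\beta$. The expression tends to zero at both ends of the interval, and its derivative vanishes in the interior exactly when $\xi-\beta=2\xi(1-\xi)$. This gives (1). The function $\kappa$ is continuous, positive and strictly decreasing, with $\kappa(0)=1/8$.

## 3 A model for learning from chosen generators

We use the model of [5], with the convention that names of actions and states carry no side information.

**Definition 1 (Marking, learner).** A *marking* of $G$ is a list $A=(a_1,\dots,a_k)$ of elements that generate $G$. A *learner* receives $k$ and starts in state $1$. In each step it selects an index $i$, moves from its state $x$ to $xa_i$, observes the name of the new state, and outputs a program. States are named in the order of their first visit. A *0/1-learner* observes only whether the new state is $1$.

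A learner *learns $(G,A)$ in $T$ steps* if from step $T$ on it outputs one fixed program that decides which words over $A$ have value $1$. If the learner stops, its last output stands.

A set of presentations specifies the admitted markings of each group in a class. The class is *efficiently learnable* with respect to this set if one learner learns every admitted $(G,A)$ in a number of steps polynomial in $\log n+\sum_i\sigma(a_i)$.

**Definition 2 (Learning from chosen generators).** Let $k$ and $T$ be functions of $n$. A class is *$(k,T)$-learnable* if there is a learner such that all but finitely many groups in the class have a marking with at most $k(n)$ entries that it learns in $T(n)$ steps. We define *$(k,T)$-0/1-learnable* in the same way with 0/1-learners.

Our lower bounds allow repeated entries in a marking. Our upper bounds use markings with distinct entries. We obtain them through an intermediate model.

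**Definition 3 (Advised learner).** Fix a computable integer function $j=j(\ell)$ and put $M=2^j$. A *search* submits two lists, each of $O(\sqrt M)$ words of length $\ell^{O(1)}$ in the generators and their inverses. It returns all pairs of words, one from each list, that have the same value.

An *advised learner* receives $\ell$, the length of a marking, and an advice string. It *identifies* the marked group if, after $\ell^{O(1)}$ searches, it halts with the multiplication table of an isomorphic marked group.

The first lemma removes advice, inverses and repeated entries. Adding an inverse for each generator would double the length of the marking. We avoid this by making the product of all generators equal to $1$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $j,k$ be computable integer functions of $\ell$, with $k$ eventually strictly increasing. Suppose that an advised learner identifies every sufficiently large $G\in\mathcal C$ from some marking with at most $h(\ell)$ entries and at most $b(\ell)$ bits of advice. Suppose also that, for large $\ell$,*

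$$8\log\ell\le j\le\ell\qquad\text{and}\qquad h+C_0\Big(\ell+\frac{b+h\log\ell}{j}\Big)\le k\le\ell^3 .$$

*Then $\mathcal C$ is $(k,\sqrt M\,\ell^{O(1)})$-learnable and $(k,M\ell^{O(1)})$-0/1-learnable. The markings used have exactly $k(\ell)$ entries, all distinct.*

*Proof.* Let $X$ be the set of entries of the advised learner's marking, and let $\Gamma$ be its output. Put $s=\min(j,\lfloor\ell/3\rfloor)$. For large $\ell$ we have $s\ge j/4$ and $2^s\ge\ell^8$.

*The marking.* Starting from $Q_0=\{1\}$, choose $c_i\notin X\cup Q_{i-1}^{-1}Q_{i-1}$ and put $Q_i=Q_{i-1}\cup Q_{i-1}c_i$, for $i=1,\dots,s$. At most $\ell^3+4^s<n$ elements are excluded at each stage. The $c_i$ are distinct, and each element of $Q=Q_s$ equals $c_1^{e_1}\cdots c_s^{e_s}$ for a unique $e\in\{0,1\}^s$. Call $e$ its *code*.

Fix an order on $X$ and form a message consisting of:

- a self-delimiting header giving $|X|$ and the lengths of the remaining parts;
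- the index in $X$ of each entry of the original marking;
- the advice;
- the images of $c_1,\dots,c_s$ in $\Gamma$.

The message has $O(b+h\log\ell+s\ell)$ bits. If $C_0$ is large enough, it can be padded to exactly $k-|X|-s-3$ blocks of $\lfloor s/2\rfloor$ bits. Represent each block by an element of $Q$ whose code starts with that block. There are at least $2^{s/2}>k$ choices, so these elements can be kept distinct from each other, from the $c_i$, and from $X$.

List the $c_i$, then the block elements, then $X$. Let $w$ be the product of this list. Append $y,y'\in Q$ and $z=(wyy')^{-1}$. To keep all entries distinct, we must avoid fewer than $3k$ equalities. Each equality determines one of $y,y'$ once the other is fixed. Thus fewer than $3k|Q|<|Q|^2$ pairs are excluded, and a suitable pair exists.

*The learner.* The learner recovers $\ell$ from $k$. Since $a_1\cdots a_k=1$, we have

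$$a_i^{-1}=a_{i+1}\cdots a_k\,a_1\cdots a_{i-1}.$$

It can therefore follow any word in the generators and their inverses, and then return to $1$, with at most $2k$ steps per letter. By comparing names it carries out a search in $\sqrt M\,\ell^{O(1)}$ steps. A 0/1-learner tests each pair of words separately, in $M\ell^{O(1)}$ steps in total.

One search finds the code of an entry $x\in Q$. Compare the words $u^{-1}x$ with the words $v$, where $u$ ranges over the subproducts of the first half of the $c_i$ and $v$ over those of the second half. In this way the learner reads the header, all further blocks, and the codes of $y,y'$.

It then simulates the advised learner and obtains $\Gamma$ with the images of $X$. The message gives the images of the $c_i$. Every other entry is a known word in these elements and those of $X$. This solves the word problem for the new marking. □

## 4 An analysis of learning from chosen generators

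### 4.1 Groups that are hard from every short marking

Both negative results follow from one count.

**Lemma 2.** *Let $E$ be a finite group generated by $r$ elements. Let $Z\cong\mathbb F_2^D$ be a central subgroup of index $2^d$. For $0\le m\le D$, let $\mathcal F$ be the set of isomorphism types of the groups $E/R$, where $R\le Z$ has codimension $m$.*

*Fix a learner and put $\tau=2\log(T+1)$, or fix a 0/1-learner and put $\tau=\log(T+1)$. The fraction of $\mathcal F$ that it learns in $T$ steps from some marking with at most $k$ entries is at most $2^\eta$, where*

$$\eta=k(d+\tau+1)+r(d+m)-(D-m)(m-\tau).$$

*Proof.* We first count the groups, as in [9]. There are at least $2^{m(D-m)}$ subspaces $R$. A fixed group of order $2^{d+m}$ receives at most $2^{r(d+m)}$ homomorphisms from $E$, so it arises from at most that many $R$. Hence

$$|\mathcal F|\ge2^{m(D-m)-r(d+m)}.\tag{4}$$

Call the sequence of the first $T$ observations a *transcript*.

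*Claim.* Over all $R$ and all markings of $E/R$ with exactly $k$ entries, at most $2^{dk+\tau(D-m+k)}$ transcripts occur.

*Proof of the claim.* Fix a transversal of $Z$ in $E$. Write $a_i=(v_iR)z_i$, with $v_i$ in the transversal and $z_i\in Z/R$. Put $\hat E=E\times\mathbb F_2^k$ and $\hat a_i=(v_i,e_i)$, where $e_i$ is the $i$th unit vector.

The $z_i$ are central and have order at most 2. So there is a homomorphism $\hat E\to E/R$ that is the quotient map on $E$ and sends $e_i$ to $z_i$. It sends $\hat a_i$ to $a_i$. Its kernel $U$ is a subspace of $Z\times\mathbb F_2^k$ of dimension $D-m+k$.

Lift the learner's walk to $\hat x_0=1,\hat x_1,\dots,\hat x_T$ in $\hat E$, using the $\hat a_i$. The states at times $i$ and $t$ coincide if and only if $\hat x_i^{-1}\hat x_t\in U$. Let $I_t=\{0,\dots,t-1\}$ for a learner, and $I_t=\{0\}$ for a 0/1-learner.

Start with the zero subspace $U_0$. If some $i\in I_t$ has $\hat x_i^{-1}\hat x_t\in U\setminus U_{t-1}$, record one such pair $(i,t)$, and let $U_t$ be spanned by $U_{t-1}$ and this element. Otherwise put $U_t=U_{t-1}$. At most $\dim U$ pairs are recorded.

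The $v_i$ and the recorded pairs determine the transcript, by induction on $t$. The earlier observations determine the next action, and hence $\hat x_t$. There are then two cases.

- If a pair $(i,t)$ was recorded, the state is the same as at time $i$. This determines the observation, and the pair determines $U_t$.
- Otherwise, for $i\in I_t$, the states at times $i$ and $t$ coincide exactly when $\hat x_i^{-1}\hat x_t\in U_{t-1}$. This also determines the observation.

There are $2^{dk}$ choices for the $v_i$. Each of the $D-m+k$ places in the record holds a pair or a blank, which gives at most $2^\tau$ possibilities per place. □ *Claim.*

There are at most $2^k$ possible lengths for the marking. The length and the transcript determine the output at step $T$. A correct output determines the group, because two words $u,v$ have the same value exactly when the same words $w$ complete them to $1$. Thus at most $2^{k+dk+\tau(D-m+k)}$ groups are learned. Division by (4) completes the proof. □

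Let $\mathcal H$ be the class of finite groups of exponent dividing 4 and nilpotency class at most 2.

**Theorem 1.** *Let $0\le\beta<1$, $\varepsilon>0$ and $k(n)\le(\kappa(\beta)-\varepsilon)\log^2 n$.*

1. *$\mathcal H$ is not $(k,T)$-learnable for any $T(n)\le n^{\beta/2+o(1)}$.*
2. *$\mathcal H$ is not $(k,T)$-0/1-learnable for any $T(n)\le n^{\beta+o(1)}$.*

*Proof.* Let $\delta$ attain the maximum in (3). For large $\ell$, put $d=\lfloor\delta\ell\rfloor$ and $m=\ell-d$. Take $F$ free of rank $r=d$, and let $E=F/\lambda_3$ and $Z=\lambda_2/\lambda_3$. By Fact 1, $|E:Z|=2^d$ and $D=d(d+1)/2$.

The groups in $\mathcal F$ belong to $\mathcal H$ and have order $2^\ell$. In both cases $\tau\le(\beta+o(1))\ell$, so Lemma 2 gives

$$\frac{\eta}{\ell^3}\le(\kappa(\beta)-\varepsilon)(\delta+\beta)-\frac{\delta^2}{2}(1-\delta-\beta)+o(1)=-\varepsilon(\delta+\beta)+o(1).$$

For every large $\ell$, the learner therefore fails on all but a $2^{-\Omega(\ell^3)}$ fraction of $\mathcal F$, whichever markings are chosen. □

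Randomization does not help. Lemma 2 applies to each fixed sequence of coin tosses. By averaging, some group in $\mathcal F$ is learned with probability at most $2^\eta$ from every permitted marking.

**Corollary 1.**

1. *$\mathcal H$ is not efficiently learnable with respect to any set of presentations that gives all but finitely many groups a marking with at most $(1/8-\varepsilon)\log^2 n$ entries.*
2. *If $k(n)=o(\log^2 n)$ and $\alpha<1/2$, then $\mathcal H$ is not $(k,n^\alpha)$-learnable.*

*Proof.* In $\mathcal H$ we have $\sum_i\sigma(a_i)\le4k$. On the markings in the first assertion, an efficient learner thus takes $n^{o(1)}$ steps, contrary to Theorem 1 with $\beta=0$. The second assertion follows from the positivity of $\kappa$. □

### 4.2 Groups with two generators

The groups used above need many generators. Hardness also occurs among groups that, like the dihedral groups, need only two. Let $\mathcal H_2$ be the class of 2-generated finite 2-groups of exponent at most $\log^2 n$.

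**Theorem 2.** *For every $0\le\beta<1/2$ there is $c>0$ such that $\mathcal H_2$ is not $(c\log n,T)$-learnable for any $T(n)\le n^{\beta/2+o(1)}$. In particular, $\mathcal H_2$ is not efficiently learnable with respect to any set of presentations with $o(\log n)$ generators.*

*Proof.* Take $F$ free of rank 2, $E=F/\lambda_{s+1}$ and $Z=\lambda_s/\lambda_{s+1}$. The $i$th summand in Fact 1 is asymptotic to $2^i/i$. As $s\to\infty$, it follows that

$$D\sim\frac{2^{s+1}}{s},\qquad d=\sum_{i<s}\dim\lambda_i/\lambda_{i+1}\sim\frac{2^{s+1}}{s}.$$

Since $\beta<1/2$, we can choose $0<\gamma<1$ with $\gamma>\beta(1+\gamma)$. Put $m=\lfloor\gamma D\rfloor$, so that $\ell=d+m\sim(1+\gamma)D$. For large $s$, the groups in $\mathcal F$ have exponent at most $2^s\le\ell^2$ and belong to $\mathcal H_2$. For $k\le c\ell$, Lemma 2 gives

$$\eta\le2c\ell^2+2\ell-\big((1-\gamma)(\gamma-\beta(1+\gamma))-o(1)\big)D^2 .$$

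This tends to $-\infty$ if $c$ is small enough. The last assertion follows because $\sum_i\sigma(a_i)\le k\log^2 n$. □

### 4.3 Long markings that make learning easy

**Theorem 3.**

1. *For every $\varepsilon>0$, the class of all finite groups is efficiently learnable with respect to some set of presentations that uses at most $\varepsilon\log^3n/\log\log n$ generators for large $n$.*
2. *For $0<\beta<1$, the class of all finite groups is $\big(O(\beta^{-1}\log^2n),\,n^{\beta/2}\log^{O(1)}n\big)$-learnable.*
3. *For $0<\beta<1$, the class of 2-generated finite groups is $\big(O(\beta^{-1}\log n),\,n^{\beta/2}\log^{O(1)}n\big)$-learnable.*

*The same holds for 0/1-learners with $n^\beta$ in place of $n^{\beta/2}$.*

*Proof.* Every group has a marking with at most $\ell$ entries. The marked groups of order at most $2^\ell$ with at most $\ell$ entries can be listed effectively up to isomorphism. By Fact 2.1, an index into this list has $b=O(\ell^3)$ bits. Given the index, an advised learner needs no searches. For 2-generated groups, markings with two entries and Fact 2.3 give $b=O(\ell^2)$.

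*ad 2 and 3.* Apply Lemma 1 with $j=\lceil\beta'\ell\rceil$ for a rational $\beta'\in[\beta/2,\beta]$.

*ad 1.* Apply Lemma 1 with $j=\lceil C\log\ell\rceil$ for a large integer $C=C(\varepsilon)$. This handles all groups with $\ell\ge\ell_0$ in $\ell^{O(1)}$ steps, and we may assume $k(\ell_0)>\ell_0$. Give each of the finitely many remaining groups a marking with at most $\ell_0$ entries. The learner recognizes these markings by their length and explores exhaustively [5, Theorem 2 and Lemma 1], in a bounded number of steps. □

Theorems 1–3 determine the order of the threshold for $n^{\beta/2+o(1)}$ steps. It is $\log^2n$ for all finite groups when $0<\beta<1$, and $\log n$ for 2-generated groups when $0<\beta<1/2$.

## 5 Learning with the optimal number of generators

We now show that the constant in Theorem 1 cannot be improved for $\beta\ge1/2$, even by using groups outside $\mathcal H$.

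**Theorem 4.** *Let $1/2\le\beta<1$, $\varepsilon>0$ and $k(n)=(\kappa(\beta)+\varepsilon)\log^2n$. The class of all finite groups is $(k,\,n^{\beta/2}\log^{O(1)}n)$-learnable and $(k,\,n^{\beta}\log^{O(1)}n)$-0/1-learnable.*

By continuity of $\kappa$, we may decrease $\beta$ slightly if necessary and assume that it is rational. Throughout this section $\ell$ is large, $j=\lceil\beta\ell\rceil$ and $M=2^j$. Thus $n\le M^2$ and $M\le4n^\beta$.

We improve on Theorem 3 in two ways. The teacher sends only the part of each relation that the learner cannot find by searching. In addition, the learner searches each generator at several levels of a subgroup chain, so that one generator can carry more than $j$ bits.

### 5.1 Searchable chains in $p$-groups

Let $K\le H$ be subgroups of a $p$-group $P$. A *test* for $(H,K)$ is a map $f:H\to P$ such that $f(x)=f(y)$ if and only if $xK=yK$, and which has one of the forms

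$$\text{(i) }\ xgx^{-1},\qquad\text{(ii) }\ x^q,\qquad\text{(iii) }\ \prod_{\nu=0}^{i}(g^\nu xg^{-\nu})^{m_\nu}.$$

Here $g\in P$, $1\le q\le\ell$, $0\le i\le\ell$, and $m_\nu$ is the least nonnegative residue of $(-1)^{i-\nu}\binom i\nu$ modulo $q$. Each test is a word of length $\ell^{O(1)}$ in $x$ and $g$.

**Lemma 3.** *Let $P\le G$ be a $p$-group. There are normal subgroups $B\le N$ of $P$, with $N$ Abelian, and a strictly decreasing subgroup chain from $P$ to $1$ containing $N$ and $B$, such that:*

1. *every consecutive pair in the chain has a test;*
2. *$N$ and $B$ are equal or consecutive, and every other consecutive pair has index at most $M$;*
3. *$N$ is central in $P$, or $N/B$ is generated by at most $\ell/\log\ell$ elements.*

*Proof.* For elements $y_1,\dots,y_s$, put $H_0=P$ and $H_i=H_{i-1}\cap C_P(y_i)$. The map $x\mapsto xy_ix^{-1}$ is a test for $(H_{i-1},H_i)$. The index of this pair is at most the size of the conjugacy class of $y_i$ in $P$. We use such centralizer chains in both cases below, and delete repeated members at the end.

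*Case 1: every conjugacy class of $P$ has at most $M$ elements.* Let the $y_i$ generate $P$. Their chain ends at the centre, which we take as $N$. Put $B=1$, and use test (ii) with $q=1$ for $(N,B)$.

*Case 2: some $g\in P$ has more than $M$ conjugates.* Since $|P|\le M^2$, we have $|C_P(g)|<M$. Let $N$ be a maximal Abelian normal subgroup, and let the $y_i$ generate $N$. Their chain ends at $N$, because $N$ is its own centralizer. The conjugacy class of each $y_i$ has size at most

$$\min(|N|,\,|P:N|)\le\sqrt{|P|}\le M .$$

Let $q$ be the largest power of $p$ not exceeding $\ell$, possibly $q=1$. Put $B=\{x\in N: x^q=1\}$. This subgroup is normal in $P$, and (ii) is a test for $(N,B)$. In a decomposition of $N$ into cyclic factors, only those of order at least $pq>\ell$ contribute to $N/B$. There are at most $\ell/\log\ell$ such factors.

It remains to descend from $B$ to $1$. The map $\theta(x)=gxg^{-1}x^{-1}$ is an endomorphism of $B$. Since $P$ has nilpotency class at most $\ell$, the map $\theta^\ell$ is trivial. The kernels $K_i=\ker\theta^i$ therefore increase from $K_0=1$ to $K_\ell=B$.

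By the binomial theorem, $\theta^i$ has form (iii) on $B$, so it is a test for $(K_{i+1},K_i)$. It embeds $K_{i+1}/K_i$ into $K_1\le C_P(g)$. Hence this index is less than $M$. □

Refine the chain to $P_0>\dots>P_r$ and choose $g_1,\dots,g_r$ as in Section 2. The *base elements* of $P$ are the powers $g_i^{2^\nu}$ with $1\le 2^\nu<p$. There are at most $2\log|P|$ of them, and every normal form is a word of length at most $2\ell$ in them.

Let $(H,K)=(P_a,P_{a'})$ be a consecutive pair of the unrefined chain. For $0\le t<|H:K|$, put

$$\rho(t)=g_{a+1}^{e_{a+1}}\cdots g_{a'}^{e_{a'}},$$

where the exponents are the base-$p$ digits of $t$, most significant first. Every $x\in H$ lies in $\rho(t)K$ for a unique $t$, which we call its *position*.

**Lemma 4.** *Suppose that the base elements are in the marking and that a test $f$ for $(H,K)$ is known, with its parameter $g$ in normal form. Given a word of length $\ell^{O(1)}$ for $x\in H$, and an interval $I$ of at most $M$ positions containing that of $x$, one search finds the position of $x$.*

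*Proof.* Put $w_0=\lceil\sqrt M\rceil$ and choose $s$ with $p^s\le w_0<p^{s+1}$. Let $w$ be the largest multiple of $p^s$ not exceeding $w_0$, so that $w>w_0/2$. For $t\in I$, define

$$t'=(t\bmod p^{s+1})\bmod w,\qquad t''=t-t'.$$

Then $p^s$ divides $t''$, we have $t'<p^{s+1}$, and the base-$p$ addition $t''+t'$ has no carries. Hence $\rho(t)=\rho(t'')\rho(t')$. It follows that $t$ is the position of $x$ exactly when

$$f\big(\rho(t'')^{-1}x\big)=f\big(\rho(t')\big).$$

There are at most $w$ values of $t'$. As $t$ increases, $t''$ changes only when $t'=0$, which happens at most twice among any $w$ consecutive integers. So there are $O(M/w+1)=O(\sqrt M)$ values of $t''$. One search compares all left-hand sides with all right-hand sides. □

To *sift* an element $x\in P$, find its position $t$ for the first pair of the chain, replace $x$ by $\rho(t)^{-1}x$, and continue down the chain. The positions found give the normal form of $x$. This takes at most $\ell$ searches and adds at most $2\ell$ letters to the word.

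Call $P$ *wide* if $|N:B|>M$. If $P$ is not wide, sifting needs no further information. If $P$ is wide, it needs the *hint* $\lfloor t/M\rfloor$, where $t$ is the position met at the pair $(N,B)$. Elements of $B$ have hint $0$.

### 5.2 Proof of Theorem 4

We construct an advised learner. Choose one Sylow subgroup of $G$ for each prime divisor of $n$, and apply Lemma 3 to each. Since $n\le M^2$, at most one of them is wide. The marking begins with all their base elements. There are at most $2\ell$ of these, and they generate $G$.

*Step 1: the advice.* For each Sylow subgroup $P$, the advice specifies:

- $p$ and $r$, the places of the unrefined chain and of $N,B$ among the $P_i$, and whether $N$ is central;
- the parameters of all tests;
- the normal forms of the $g_i^p$.

This takes $O(\ell\log|P|)$ bits for $P$, and $O(\ell^2)$ bits in total.

If $N$ is not central, choose at most $\ell/\log\ell$ elements of $N$ that generate it modulo $B$. The advice also gives their normal forms and those of their conjugates by each $g_i$. This takes $O((\ell/\log\ell)\log^2|P|)$ bits for $P$, and $O(\ell^3/\log\ell)$ bits in total.

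*Step 2: the relations involving $N$.* Write $N=P_a$. Since $N$ is Abelian, the power relations in the advice determine its multiplication.

The learner next determines the automorphism of $N$ induced by each $g_i$ with $i\le a$. It is trivial if $N$ is central. Otherwise, the learner sifts the conjugates of those $g_{i'}$ that lie in $B$. These conjugates lie in $B$, so their hints are $0$. Together with the advice, this gives the automorphism on a generating set of $N$, and hence on all of $N$.

The only normal forms in (2) still unknown are those of

$$g_i^{-1}g_{i'}g_i\qquad(i<i'\le a).\tag{5}$$

If $P$ is not wide, the learner finds them by sifting.

*Step 3: the hints.* Suppose that $P$ is wide. Put

$$d=\log|P:N|,\qquad u=\log|N:B|-j>0 .$$

There are at most $d^2/2$ elements in (5), and each hint fits into $\lceil u\rceil$ bits. Concatenate the hints and cut the result into blocks of $\lfloor d\rfloor+j$ bits, padding the last block. Read each block as a pair $(t_1,t_2)$ with $t_1<|P:N|$ and $t_2<M$.

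For each block, append one element of $P$ to the marking. In its normal form, the exponents of $g_1,\dots,g_a$ are the base-$p$ digits of $t_1$. The exponents belonging to the pair $(N,B)$ are the digits of $t_2$, and all remaining exponents are zero.

Because $t_2<M$, this element has hint $0$. The learner can therefore sift it and recover the whole block. Having read all blocks, it has the hints needed to sift the elements in (5).

Since $j\ge\ell/2$, the number of appended elements is at most

$$1+\frac{d^2(u+1)}{2(d+j-1)}=\frac{d^2u}{2(d+j)}+O(\ell).$$

We have $d+u+j\le\log|P|\le\ell$ and $j\ge\beta\ell$. By (3), with $\delta=d/\ell$,

$$\frac{d^2u}{2(d+j)}\le\frac{d^2(\ell-\beta\ell-d)}{2(d+\beta\ell)}\le\kappa(\beta)\,\ell^2 .$$

*Step 4: from the Sylow subgroups to $G$.* The learner now has a presentation of each chosen Sylow subgroup, so it knows their isomorphism types and $n$. By exhaustive computation it lists one multiplication table for each group with these Sylow types. By Fact 2.2, a further $O(\ell^2)$ bits of advice select the table of $G$.

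Another $O(\ell^2)$ bits give the images of the base elements under an isomorphism from $G$ to this table. The elements appended in Step 3 are known words in the base elements. Thus the learner has identified the marked group.

It has used $\ell^{O(1)}$ searches, at most $h=\kappa(\beta)\ell^2+O(\ell)$ entries, and $b=O(\ell^3/\log\ell)$ bits of advice. Therefore

$$h+C_0\Big(\ell+\frac{b+h\log\ell}{j}\Big)=\kappa(\beta)\ell^2+O(\ell^2/\log\ell).$$

Apply Lemma 1 with $k=\lfloor\kappa'\ell^2\rfloor$, for a rational $\kappa'$ strictly between $\kappa(\beta)$ and $\kappa(\beta)+\varepsilon$. □

## 6 Conclusions

The rescue of the dihedral groups by a better pair of generators does not extend to all finite groups, or even to all 2-generated ones. With $o(\log^2n)$ generators, the best choice still leaves groups that require $n^{1/2-o(1)}$ steps. For $n^{\beta/2+o(1)}$ steps with $1/2\le\beta<1$, the threshold is $\kappa(\beta)\log^2n$ generators, and groups of exponent 4 and class 2 are asymptotically the hardest. In this range, binary observation exactly doubles the optimal exponent.

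Two questions remain open. For $0<\beta<1/2$ we know the order of the threshold but not its constant. For efficient learning, our bounds place the threshold between $\log^2n$ and $\log^3n/\log\log n$, up to constant factors. Lemma 2 grants the learner the whole coset of each generator modulo $Z$. A sharper bound for efficient learning would follow if only a small part of this information can be extracted in polylogarithmically many steps.
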